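# Attainable States of Mutual Learning under Selection of Unlabeled Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract—** Two linear perceptrons that learn from each other converge to an ensemble fixed by the ratio of their step sizes. We ask how far this outcome can be changed by a selector that sees the local fields of the students and the latent teacher, supplies no labels, and only discards random inputs. We answer the question in the thermodynamic limit, for gradient learning with step sizes whose sum is less than two and linearly independent initial vectors. The consensus of linear students cannot be changed. Perceptrons with any non-affine, piecewise smooth activation function of slope between 0 and 1 can be brought to agree on any overlap with the latent teacher, from $-1$ to $1$. Only their length is restricted, to an interval that we determine. With two or more hidden units, sigmoidal committee machines can attain every state, and ReLU machines with small enough step sizes obey a single inequality. We also find the cost of selection for perceptrons in dimension $N$ whose initial difference has squared norm $\rho_0N$ and is orthogonal to the teacher and the ensemble. As $\rho_0\to0$, a fixed change of overlap takes $\Theta(\rho_0^{-2})N$ inputs for rectified perceptrons and $\exp(\Theta(\rho_0^{-2}))N$ inputs for a class of smooth ones that includes tanh.

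## 1 Introduction

In mutual learning, two students receive the same input and each treats the output of the other as the correct answer. Metzler, Kinzel and Kanter studied such interactions in on-line learning [1], and the idea is now used to train deep networks [2]. Hara and Okada let the students learn first from a teacher, which is then withdrawn and becomes a latent teacher [3]. Hara and Yamada showed that two linear students converge to a weighted average of their initial vectors, and that a suitable ratio of step sizes gives the optimum ensemble [4]. They left nonlinear students for future work.

The inputs do not appear in the limit found in [4]. For nonlinear students the situation is less clear. Saitoh and Hara studied them by simulation [5]. Tirsgaard et al. observed that consensus training need not preserve the ensemble prediction when the members are nonlinear [6]. Neither work determines how far the consensus can move.

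The choice of inputs has been studied mainly for students that receive labels. This includes example selection [7], optimal selection schedules [8], data ordering attacks [9], and local reachability by reweighting examples [10]. Label attacks have been analyzed with a teacher and a student [11], and the poisoning of unlabeled data has been demonstrated experimentally [12]. Queries have also been used to synchronize interacting networks [13]. We know of no earlier description of the states that input selection can produce in mutual learning.

In this paper we give such a description. A selector passes or discards each input, and the students learn only from each other. We show that the optimum ensemble is a barrier for linear students but not for nonlinear ones. For example, ReLU, tanh and erf perceptrons that start with the teacher's length can be given arbitrarily small generalization error, at every ratio of step sizes. They can equally be turned opposite to the teacher.

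We assume the thermodynamic limit, linearly independent initial vectors, and step sizes whose sum is less than two. The selector knows the local field of the latent teacher. It can therefore be viewed as a helper that has no way to supply labels, or as an attacker whose target plays the role of the teacher.

Section 2 formulates the model. Section 3 shows that the attainable order parameters are determined by a convex cone. Section 4 computes this cone for perceptrons, finds the number of inputs required, and treats students with hidden units. The Appendix constructs the selectors that match the lower bounds on that number.

## 2 Formulation of mutual learning with input selection

In this section, we define the networks, the learning rule and the selector. The inputs $\boldsymbol x(1),\boldsymbol x(2),\dots$ are independent and uniform on the unit sphere of $\mathbb R^N$.

The latent teacher has fixed weight vectors $\boldsymbol B_1,\dots,\boldsymbol B_M$ of norm $\sqrt N$. Student $k\in\{1,2\}$ has weight vectors $\boldsymbol J^k_1,\dots,\boldsymbol J^k_M$. The local fields and the student outputs are
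$$v_i=\boldsymbol B_i\cdot\boldsymbol x,\qquad u_i^k=\boldsymbol J_i^k\cdot\boldsymbol x,\qquad y_k=\sum_{i=1}^M g(u^k_i).$$
The number $M$ is fixed. The network is a perceptron if $M=1$, in which case we drop the index $i$, and a soft committee machine [14] if $M\ge2$.

The activation function $g$ is continuous and nonconstant. It is continuously differentiable except at finitely many points, and $0\le g'\le1$. At the exceptional points $g'$ has one-sided limits, and we use the left one.

When an input is passed to the students, both take a gradient step:
$$\boldsymbol J^k_i\ \longleftarrow\ \boldsymbol J^k_i+\eta_k\,(y_{k'}-y_k)\,g'(u_i^k)\,\boldsymbol x,\qquad k'\ne k. \tag{1}$$
We assume $\eta_1,\eta_2>0$ and $\eta=\eta_1+\eta_2<2$. The model of [4] is the case $M=1$, $g(u)=u$.

A *selector* decides whether to pass or discard each input. It may use the current input, the past, all the weight vectors and its own randomness. Time is $t=m/N$, where $m$ counts all inputs, including the discarded ones.

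The order parameters are the inner products of the $3M$ weight vectors, divided by $N$. They form a matrix, whose value after $\lfloor tN\rfloor$ inputs we write as $G_N(t)$. Its initial value $G_0$ is positive definite and independent of $N$.

We call a matrix $G$ *attainable* if, for every $\varepsilon>0$, there are a time $T$ and a selector for each $N$ such that
$$\Pr\bigl(\|G_N(T)-G\|<\varepsilon\bigr)\to1\qquad(N\to\infty).$$
The attainable set is closed. The generalization error satisfies
$$\epsilon_g^k=\frac12\,\mathbb E_{\boldsymbol x}\Bigl(\sum_i g(v_i)-y_k\Bigr)^2\le\frac{M}{2N}\sum_i|\boldsymbol B_i-\boldsymbol J^k_i|^2. \tag{2}$$
It can thus be made arbitrarily small whenever the state with both students equal to the teacher is attainable.

## 3 Theory

We first find a constraint obeyed by every selector. We then construct selectors and show that there is no other constraint. Finally, we introduce convenient order parameters for perceptrons.

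Collect the local fields in a vector $h\in\mathbb R^{3M}$. Let $f(h)$ be the vector of coefficients of $\boldsymbol x$ in Eq. (1), with zeros in the teacher's positions. Since $|\boldsymbol x|=1$, a passed input changes the order parameters by exactly $\Psi(h)/N$, where
$$\Psi(h)=f(h)h^{T}+hf(h)^{T}+f(h)f(h)^{T}. \tag{3}$$
This increment does not depend on the current order parameters. Let $\mathcal C$ be the closed convex cone generated by all the matrices $\Psi(h)$. For every $N$ and every sequence of inputs, $G_N(t)$ is positive semidefinite and $G_N(t)-G_0\in\mathcal C$.

Next we construct selectors by rejection sampling. Let $\phi_G$ be the centered Gaussian density with covariance $G$. A *plan* is a measurable family of functions $p_t(h)\ge0$, $0\le t\le T$, vanishing outside one bounded set, such that
$$G(t)=G_0+\int_0^t\!\!\int\Psi(h)\,p_{t'}(h)\,dh\,dt'\ \text{ is positive definite},\qquad p_t\le\tfrac12\phi_{G(t)}. \tag{4}$$

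When the current order parameters form a positive definite matrix $G$, the fields of a fresh input have density
$$\phi_{N,G}(h)=c_N(\det G)^{-1/2}\bigl(1-h^TG^{-1}h/N\bigr)_+^{(N-3M-2)/2}.$$
This converges to $\phi_G(h)$ uniformly on compact sets of $h$ and of positive definite $G$. Put $q_m=N\int_{(m-1)/N}^{m/N}p_t\,dt$. There is a $\delta>0$ such that, for large $N$, we have $q_m\le\phi_{N,G}$ whenever $G$ is within $\delta$ of $G((m-1)/N)$.

As long as the order parameters stay this close to the plan, we pass the $m$-th input with probability $q_m(h)/\phi_{N,G}(h)$. The conditional mean of the increment is then exactly $G(m/N)-G((m-1)/N)$. The deviation from the plan, stopped when it first exceeds $\delta$, is therefore a martingale with $O(N)$ increments of size $O(1/N)$. By Doob's inequality its maximum tends to zero in probability. This proves the following.

**Lemma 1.** *For every plan there are selectors with $G_N(T)\to G(T)$ in probability.*

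Plans can be concatenated and slowed down. In particular, a positive definite path with parameter $\theta\in[0,\Theta]$ and $p_\theta\le L\phi_{G(\theta)}$ becomes a plan of duration $2L\Theta$.

Now consider the matrices $\int\Psi p\,dh$, where $p\ge0$ is bounded and has bounded support. They form a convex cone inside $\mathcal C$. This cone is dense in $\mathcal C$, because $\Psi(h)$ is the limit of the averages of $\Psi$ over boxes shrinking to $h$ from below.

Let $G$ be positive semidefinite with $G-G_0\in\mathcal C$. The matrix $(1-\varepsilon)G+\varepsilon G_0$ is positive definite, so it can be approximated by a positive definite matrix $G_1=G_0+\int\Psi p\,dh$. The whole segment from $G_0$ to $G_1$ is positive definite, and the ratio of $p$ to the Gaussian density is bounded along it. By Lemma 1, $G_1$ is attainable. Since the attainable set is closed, we obtain:

**Theorem 1.** *A matrix $G$ is attainable if and only if it is positive semidefinite and $G-G_0\in\mathcal C$.*

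For perceptrons it is convenient to use the ensemble vector of [4] and the difference of the students:
$$\boldsymbol S=C_1\boldsymbol J^1+C_2\boldsymbol J^2,\qquad \boldsymbol D=\boldsymbol J^1-\boldsymbol J^2,\qquad C_1=\frac{\eta_2}{\eta},\quad C_2=\frac{\eta_1}{\eta}. \tag{5}$$
Their fields are $s=C_1u_1+C_2u_2$ and $d=u_1-u_2$. Write $g_k=g(u_k)$ and $g'_k=g'(u_k)$. A passed input adds $A\boldsymbol x$ to $\boldsymbol S$ and $-W\boldsymbol x$ to $\boldsymbol D$, where
$$A=-\eta C_1C_2\,(g_1'-g_2')(g_1-g_2),\qquad W=(\eta_1g_1'+\eta_2g_2')(g_1-g_2). \tag{6}$$

We use the five order parameters
$$(r,\nu,\tau,\sigma,\rho)=\frac1N(\boldsymbol B\cdot\boldsymbol S,\ \boldsymbol B\cdot\boldsymbol D,\ \boldsymbol S\cdot\boldsymbol D,\ \boldsymbol S\cdot\boldsymbol S,\ \boldsymbol D\cdot\boldsymbol D),$$
and mark their initial values with the subscript $0$. In these coordinates,
$$\Psi=\bigl(Av,\ -Wv,\ Ad-Ws-AW,\ 2As+A^2,\ -U\bigr),\qquad U=W(2d-W). \tag{7}$$

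The number $W$ lies between $0$ and $\eta d$, and $\eta C_1C_2\le\min(\eta_1,\eta_2)$. Hence
$$|A|\le|W|\le2|d|,\qquad (2-\eta)|W||d|\le U\le d^2. \tag{8}$$
In particular, $U=0$ implies $A=W=0$. Because $\rho$ cannot become negative, every sequence of passed inputs satisfies
$$\sum U\le N\rho_0. \tag{9}$$
The initial disagreement is thus a budget that the selector spends.

## 4 Results

We now evaluate Theorem 1. We begin with perceptrons, then count the inputs that a selector needs, and finally add hidden units.

### 4.1 Attainable consensus of two perceptrons

A *consensus* $(r,l^2)$ is a state with $\nu=\tau=\rho=0$ and $\sigma=l^2$. It is positive semidefinite exactly when $r^2\le l^2$. For $l>0$, its overlap with the latent teacher is $R=r/l$.

Let $e_r,e_\nu,e_\tau$ denote coordinate vectors. Choose $s\ne0$ at which $g'$ is continuous and positive. Let $d\to0^\pm$ with $s$ and $v$ fixed. Then $A=o(d)$ and $W=\eta g'(s)^2d+o(d)$, so
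$$\Psi/|d|\ \to\ \mp\,\eta g'(s)^2\,(v\,e_\nu+s\,e_\tau).$$
Taking $v=0$ and $v=1$ shows that $\mathcal C$ contains the lines spanned by $e_\tau$ and $e_\nu$.

If $g$ is affine, then $A=0$ identically, and $\boldsymbol S$ never moves. Otherwise, $g'$ has continuity points $u_1,u_2$ with $g_1'>g_2'$. The function $g$ is monotone and strictly increasing near $u_1$, so $g_1\ne g_2$ and $A\ne0$. As $v\to\pm\infty$,
$$\Psi/|v|\to\pm(Ae_r-We_\nu).$$
Hence $\mathcal C$ also contains the line spanned by $e_r$.

For non-affine $g$, the cone therefore constrains only $(\sigma,\rho)$. In that plane it is generated by the vectors $(2As+A^2,-U)$. Its section at second coordinate $-1$ is the closed interval with endpoints
$$\kappa_-=\inf_{U>0}\frac{2As+A^2}{U},\qquad \kappa_+=\sup_{U>0}\frac{2As+A^2}{U}, \tag{10}$$
which may be infinite. We have $\kappa_+\ge0$, as is seen by choosing a continuity point $u_1\neq0$ with $g_1'>0$ and then $u_2$ such that $s=0$. Theorem 1 now gives:

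**Theorem 2.** *Let $M=1$. If $g$ is affine, the only attainable consensus is $(r_0,\sigma_0)$. If $g$ is not affine, the consensus $(r,l^2)$ is attainable if and only if*
$$r^2\le l^2\qquad\text{and}\qquad\sigma_0+\kappa_-\rho_0\le l^2\le\sigma_0+\kappa_+\rho_0. \tag{11}$$
*In particular, every overlap $R\in[-1,1]$ is then attainable.*

For the ReLU, $g(u)=\max(u,0)$, we have $A=0$ unless exactly one field is positive. If $u_1>0\ge u_2$, the ratio in Eq. (10) is
$$\frac{2C_1C_2|u_2|-C_1^2(2-\eta_1)u_1}{2|u_2|+(2-\eta_1)u_1},$$
which ranges over $[-C_1^2,\,C_1C_2)$. The other case is symmetric. With $l_k^2=|\boldsymbol J^k(0)|^2/N$, the length condition becomes
$$\sigma_0-\max(C_1,C_2)^2\rho_0\ \le\ l^2\ \le\ C_1l_1^2+C_2l_2^2. \tag{12}$$
For equal step sizes the left side is $\boldsymbol J^1(0)\cdot\boldsymbol J^2(0)/N$.

For $g(u)=\tanh u$ or $\operatorname{erf}(u/\sqrt2)$, the ratio in Eq. (10) tends, as $d\to0$, to
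$$-\frac{2C_1C_2\,s\,g''(s)}{g'(s)\,(2-\eta g'(s)^2)}.$$
This vanishes at $s=0$ and tends to $+\infty$ as $s\to\infty$. So every $l^2\ge\sigma_0$ is allowed. For equal step sizes, Eq. (6) gives $As\ge0$, and no smaller length is allowed.

Suppose now that $l_1=l_2=1$, as in the examples of [4]. Then $\sigma_0\le1$, so $l=1$ is allowed for all three functions at every ratio of step sizes. Both $\boldsymbol B$ and $-\boldsymbol B$ are attainable, and by Eq. (2) the generalization error can be made arbitrarily small. For comparison, under the initial conditions of [4] ($R_1=0.6$, $R_2=0.2$, $q=-0.2$), the best linear combination of the students has $R=\sqrt{7/15}\approx0.68$.

Equation (6) also shows how to prevent this influence. If the factor $g'$ is omitted from Eq. (1), then $\boldsymbol S$ is conserved for every input. For the logistic function, this modified rule is gradient descent on the cross-entropy.

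### 4.2 Number of inputs required for selection

Theorem 2 applies however small $\rho_0$ is, but the time required grows as $\rho_0\to0$. We determine this growth for two classes of perceptrons.

- *Smooth:* $g\in C^2$ is not affine, $g'>0$, and $\Lambda=\sup|g''|/g'<\infty$. This includes tanh, logistic and softplus, but not erf.
- *Rectified:* $g(u)=\max(u,au)$ with $0\le a<1$.

Fix $r_0$, $\sigma_0$ and $\Delta\ne0$ with $r_0^2<\sigma_0$ and $(r_0+\Delta)^2<\sigma_0$. Take $\nu_0=\tau_0=0$. Let $T(\rho_0)$ be the infimum of the times at which some selectors make $r$ converge in probability to $r_0+\Delta$. Below, $c$ denotes positive constants independent of $N$ and $\rho_0$.

Consider first the smooth class. Since $\log g'$ is $\Lambda$-Lipschitz, $|g_1'-g_2'|\le\Lambda|d|\max(g_1',g_2')$. Hence
$$|A|\le\Lambda|d||W|\le KU,\qquad K=\Lambda/(2-\eta).$$
For any $V>0$ it follows that
$$|Av|\le KVU+|A||v|\,\mathbf 1\{|v|>V\}.$$

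Equations (8) and (9) give $\sum A^2\le cN\rho_0$. The even moments of $v$ are at most those of a standard Gaussian, so $\mathbb E[v^2\mathbf 1\{|v|>V\}]\le ce^{-V^2/4}$. We sum over the passed inputs among the first $TN$ and apply the Cauchy–Schwarz inequality. For every selector,
$$\mathbb E|r(T)-r_0|\le KV\rho_0+c\sqrt{\rho_0T}\,e^{-V^2/8}. \tag{13}$$
Choosing $V=|\Delta|/(2K\rho_0)$ gives $\log T(\rho_0)\ge c\rho_0^{-2}$ for small $\rho_0$.

In the rectified class, $A\ne0$ requires the two fields to lie on opposite sides of zero, and then $|s|\le|d|$. Thus $|2As+A^2|\le cU$. By Eq. (9), $\sigma\ge\sigma_0/2$ at all times if $\rho_0$ is small.

For $z>0$, separating the cases $|d|\ge z|v|$ and $|d|<z|v|$ gives
$$|Av|\le\frac{|A||d|}{z}+2z\,v^2\,\mathbf 1\{|s|\le z|v|\}.$$
Condition on the past, and project $\sqrt N\boldsymbol x$ onto a plane containing $\boldsymbol B$ and $\boldsymbol S$. The radius $\zeta$ and the angle $\varphi$ from $\boldsymbol S$ are independent, $\varphi$ is uniform, and $\mathbb E\zeta^2=2$. Moreover $|v|\le\zeta$ and $s=\sqrt\sigma\,\zeta\cos\varphi$. Therefore
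$$\mathbb E\bigl[v^2\mathbf 1\{|s|\le z|v|\}\bigr]\le2\Pr\bigl(|\cos\varphi|\le z/\sqrt\sigma\bigr)\le 2z/\sqrt\sigma.$$
With Eqs. (8) and (9), every selector satisfies
$$\mathbb E|r(T)-r_0|\le c\,(\rho_0/z+Tz^2). \tag{14}$$
Taking $z$ to be a large constant times $\rho_0$ gives $T(\rho_0)\ge c\rho_0^{-2}$.

The Appendix constructs selectors that match both lower bounds. Consequently:

**Theorem 3.** *Under the assumptions of this subsection, as $\rho_0\to0$,*
$$\log T(\rho_0)=\Theta(\rho_0^{-2})\quad\text{in the smooth class},\qquad T(\rho_0)=\Theta(\rho_0^{-2})\quad\text{in the rectified class}.$$

The two classes allow the same overlaps, but at very different costs. At a kink, $A$ is of first order in $d$ while the expenditure $U$ is of second order. In the smooth class both are of second order, and the selector must wait for rare inputs with a large teacher field.

### 4.3 Effect of hidden units

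Let $M\ge2$, and number the student units $j=1,\dots,2M$. Put $\xi_j=1$ for student 1 and $\xi_j=-1$ for student 2, and let $\eta_{(j)}$ be the step size of unit $j$. Then
$$F=y_1-y_2=\sum_j\xi_jg(u_j),\qquad f_j=-\eta_{(j)}\xi_jFg'(u_j).$$

We compute $\mathcal C$ through its dual cone. This is a one-sided version of the method of finding conservation laws from the span of the gradients [15]. Let $\mathcal V$ be the space of symmetric matrices whose teacher–teacher block is zero, so that $\mathcal C\subset\mathcal V$. Suppose $Y\in\mathcal V$ satisfies $\operatorname{tr}(Y\Psi(h))\ge0$ for all $h$. With the linear forms $\ell_j(h)=\eta_{(j)}(Yh)_j$, Eq. (3) gives
$$\operatorname{tr}(Y\Psi)=-2F\sum_j\xi_jg'(u_j)\ell_j(h)+O(F^2).$$
At a point where $F=0$, $F$ is continuously differentiable and $\nabla F\neq0$, both signs of $F$ occur arbitrarily nearby. At every such point, therefore,
$$\sum_j\xi_jg'(u_j)\ell_j(h)=0. \tag{15}$$

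First let $g$ be *sigmoidal*: odd, $C^1$ and bounded, with $g'>0$ and $g'(u)\to0$ as $u\to\infty$. Write $g_\infty=\sup g$. After replacing $u_j$ by $\xi_ju_j$, Eq. (15) reads
$$\sum_jg'(u_j)\Bigl(\sum_n\alpha_{jn}u_n+\sum_b\beta_{jb}v_b\Bigr)=0\qquad\text{whenever}\quad\sum_jg(u_j)=0. \tag{16}$$
The $\alpha$'s and $\beta$'s are nonzero multiples of the entries in the student rows of $Y$. We show that they all vanish.

Set $u_i=z$, $u_j=-z$ and the other student fields to zero. The coefficient of $v_b$ shows that $(\beta_{ib}+\beta_{jb})g'(z)$ is independent of $z$. Since $g'$ is not constant, $\beta_{ib}+\beta_{jb}=0$ for all $i\ne j$. There are at least three indices, so $\beta=0$.

Next fix $n$, and take fields $(u_j)_{j\ne n}$ with $\sum_{j\ne n}g(u_j)=-g_\infty$. Put $u_n=X$, and perturb one other field so that Eq. (16) applies. Dividing by $X$ and letting $X\to\infty$ yields
$$\sum_{j\ne n}\alpha_{jn}g'(u_j)=0\qquad\text{whenever}\quad\sum_{j\ne n}g(u_j)=-g_\infty.$$
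Since $2M\ge4$, for any distinct $i,j\ne n$ there is a further index $n'$. Within the last constraint, let $u_{n'}\to-\infty$ and $u_i\to z$, with $u_j=-z$ and the remaining fields zero. As before we get $\alpha_{in}+\alpha_{jn}=0$ for all such pairs. Hence all off-diagonal $\alpha$'s vanish.

There remains the identity $\sum_j\alpha_{jj}u_jg'(u_j)=0$. The choice $(z,-z,0,\dots)$, in any two positions, shows that all $\alpha_{jj}$ have a common value $\alpha$. The choice $(z,z,-X,0,\dots)$ with $2g(z)=g(X)$ gives
$$\alpha\,\bigl(2zg'(z)-Xg'(X)\bigr)=0.$$
Because $g'$ is integrable, $Xg'(X)\to0$ along some sequence $X\to\infty$, while $z\to g^{-1}(g_\infty/2)>0$. Thus $\alpha=0$. We conclude that $Y=0$, and so $\mathcal C=\mathcal V$.

Now let $g$ be the ReLU, with $M\eta<2$. Take a set $I$ containing a unit of each student. Consider the points at which the fields in $I$ are positive, the other student fields are negative, and $F=0$. They form a nonempty open subset of the hyperplane $\sum_{j\in I}\xi_ju_j=0$. By Eq. (15), the form $\sum_{j\in I}\xi_j\ell_j$ is a multiple of $\sum_{j\in I}\xi_ju_j$.

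Given a unit $n$, choose another unit $i$ of the same student and a unit $j$ of the other student. Comparing $I=\{i,j\}$ with $I=\{i,j,n\}$ gives $\ell_n\in\operatorname{span}(u_n,u_i-u_j)$. There are at least two choices of $j$, so $\ell_n=c_nu_n$ for some real $c_n$. The sets $I=\{i,j\}$ then show that all the $c_n$ are equal.

Hence $\operatorname{tr}(YG)$ is a multiple of
$$H(G)=\frac1N\sum_{k}\sum_i\frac{|\boldsymbol J_i^k|^2}{\eta_k}.$$
Since $ug'(u)=g(u)$, a direct calculation gives
$$H(\Psi)=-F^2\Bigl(2-\sum_{j:\,u_j>0}\eta_{(j)}\Bigr)\le0,$$
and this is not identically zero. The dual cone is therefore a single ray, and $\mathcal C=\{G\in\mathcal V:H(G)\le0\}$. Theorem 1 now yields:

**Theorem 4.** *Let $M\ge2$, and let $G$ be positive semidefinite with the same teacher–teacher block as $G_0$.*

1. *If $g$ is sigmoidal, for example tanh or erf, then $G$ is attainable.*
2. *If $g$ is the ReLU and $M\eta<2$, then $G$ is attainable if and only if $H(G)\le H(G_0)$.*

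For a ReLU consensus, the last condition says that the total squared norm is at most the average of the students' initial totals, with weights $C_1$ and $C_2$. The upper bound in Eq. (12) thus survives the addition of hidden units, and the lower bound disappears. For sigmoidal machines not even the distance between the students is monotone: students that start arbitrarily close together can be driven apart.

## 5 Conclusion

We have determined which order parameters can be attained when the inputs to mutual learning are selected. They are the positive semidefinite matrices that differ from the initial one by an element of the cone of one-step increments. For linear perceptrons, the only attainable consensus is the ensemble of [4]. For every other activation function in our class, the overlap is free and only the length is constrained. With hidden units, one norm inequality remains for the ReLU when $M\eta<2$, and none remains for sigmoidal functions.

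We also found the cost of moving two perceptrons that nearly agree. It is polynomial in the inverse disagreement for the rectified class and exponential for the smooth class. Our selectors use the fields of both the students and the latent teacher. The attainable set for a selector that sees only the teacher's field, and the cost of selection for committee machines, remain open.

## Appendix A. Selectors for Theorem 3

We construct paths to which Lemma 1 applies. The symbol $\langle\cdot\rangle$ denotes integration against $p_\theta$, whose total mass need not be one. A dot denotes $d/d\theta$, and $\asymp$ denotes equality up to positive constant factors. The ratio $p_\theta/\phi_G$ is unchanged by linear changes of the field coordinates. Throughout, $\rho_0$ is sufficiently small.

### A.1 Smooth class

Choose $s_0$ with $g''(s_0)\ne0$. Let $(s,d)$ follow a mixture of the uniform distributions on the two boxes
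$$s\in[s_0,s_0+\rho_0],\qquad \pm d\in[\tfrac14\sqrt{\rho_0},\tfrac12\sqrt{\rho_0}].$$
Since $W$ has the sign of $d$, we can choose the mixture weights so that $\langle W\rangle=0$. On both boxes,
$$A=-\eta C_1C_2\,g'(s_0)g''(s_0)\,d^2\,(1+o(1)),$$
so $|\langle A\rangle|\asymp\rho_0$. Let $v$ be independent and uniform on an interval of length 2 centered at $\Delta/\langle A\rangle=O(1/\rho_0)$.

Use this density for $0\le\theta\le1$. By Eqs. (7) and (8),
$$\dot r=\Delta,\qquad\dot\nu=0,\qquad\dot\tau=O(\rho_0^{3/2}),\qquad\dot\sigma=O(\rho_0),\qquad-\rho_0/4\le\dot\rho\le0.$$
For $\dot\tau$ we used $\langle Ws\rangle=\langle W(s-s_0)\rangle$.

The covariance of $(v,s,d/\sqrt{\rho_0})$ therefore stays in a fixed compact set of positive definite matrices. In these coordinates $p=O(1/\rho_0)$, and the Gaussian density on the support of $p$ is at least $\exp(-c\rho_0^{-2})$. Lemma 1 gives $\log T(\rho_0)=O(\rho_0^{-2})$.

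### A.2 Rectified class

The selector first makes the students almost parallel, storing their disagreement as a difference of lengths. This makes inputs that separate them at the kink, with very small $d$, more frequent.

We use states with $\boldsymbol D=\mu\boldsymbol S+\boldsymbol D_\perp$, where $\boldsymbol D_\perp$ is orthogonal to $\boldsymbol B$ and $\boldsymbol S$. With $\omega=|\boldsymbol D_\perp|^2/N$, this means
$$\nu=\mu r,\qquad\tau=\mu\sigma,\qquad\rho=\mu^2\sigma+\omega.$$
Put $e=d-\mu s$ and $Z=W+\mu A$. Substitution into Eq. (7) shows that such a path satisfies $\dot G=\langle\Psi\rangle$ provided that
$$\dot r=\langle Av\rangle,\quad\dot\sigma=\langle2As+A^2\rangle,\quad\sigma\dot\mu=\langle Ae-Zs-AZ\rangle,\quad\dot\omega=\langle Z^2-2Ze\rangle, \tag{17}$$
$$\langle Zv\rangle=-r\dot\mu. \tag{18}$$

In the coordinates $(v,s,e/\sqrt\omega)$, the Gaussian density is bounded below on bounded sets, as long as $(r,\sigma)$ stays in a compact subset of $\{r^2<\sigma\}$. If $|d|<s$, both student fields are positive, so $A=0$ and $Z=W=\eta d$. In the first two stages we take $v=r_0s/\sigma_0+w$, with $w$ independent and uniform on $[-1,1]$. Equation (18) then follows from Eq. (17).

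**Stage 1.** Use mass one, with $s$ and $-d/\sqrt{\rho_0}$ independent and uniform on $[1,2]$. Then $r$ and $\sigma$ are constant, $\dot\tau$ is a positive constant times $\sqrt{\rho_0}$, and $\dot\rho=O(\rho_0)$. After a small fixed interval of $\theta$ we have $\mu=b\sqrt{\rho_0}$ for a constant $b>0$, with $\rho_0/2\le\omega\le\rho_0$ throughout. This takes time $O(1)$.

**Stage 2.** Use mass one, with $s/\sqrt{\rho_0}$ uniform on $[1,2]$ and $e/\sqrt\omega$ independent and uniform on $[-\frac12,\frac12]$. Again $|d|<s$, and Eq. (17) becomes
$$\sigma_0\dot\mu=-\eta\mu\langle s^2\rangle,\qquad\dot\omega=-\frac{\eta(2-\eta)}{12}\,\omega+\eta^2\mu^2\langle s^2\rangle.$$
The last term is at most $4\eta^2b^2\rho_0^2$. For a sufficiently large constant $K'$, the variable $\omega$ therefore falls to $K'\rho_0^2$ within an interval of $\theta$ of length $O(\log(1/\rho_0))$. At that point $\mu=(b+o(1))\sqrt{\rho_0}$. Since $p/\phi_G=O(\rho_0^{-1/2})$, this stage takes time $O(\rho_0^{-1/2}\log(1/\rho_0))$.

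**Stage 3.** For $0\le\theta\le1$ we keep $\omega=K'\rho_0^2$ and impose $\dot r=\Delta$. The density is the sum of two parts, indicated by subscripts 1 and 2. It depends on a small constant $\varepsilon$. The estimates below are uniform for small $\varepsilon$ while $b/2\le\mu/\sqrt{\rho_0}\le2b$.

In the first part, $u_1$ and $-u_2$ are independent and uniform on $[\varepsilon\rho_0,2\varepsilon\rho_0]$. Independently, $-v\operatorname{sign}\Delta$ is uniform on $[1,2]$. Here $-A\asymp W\asymp d\asymp\varepsilon\rho_0$. We choose the mass, which is $\asymp1/(\varepsilon\rho_0)$, so that $\langle Av\rangle_1=\Delta$.

On this support $Z=W(1+O(\mu))$, $e=d(1+O(\mu))$ and $W\le\eta d$. Hence
$$\langle2Ze-Z^2\rangle_1\asymp\varepsilon\rho_0,\qquad\langle Ae-Zs-AZ\rangle_1=O(\varepsilon\rho_0),\qquad\langle Zv\rangle_1=O(1),$$
and $\dot\sigma=O(\varepsilon\rho_0)$.

In the second part, $s/\sqrt{\rho_0}$, $e/(\varepsilon\rho_0)$ and $v-\bar v$ are independent and uniform on $[1,2]$, $[-1,1]$ and $[-1,1]$, respectively. Here $A=0$. Per unit mass, the mean of $Z^2-2Ze$ is
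$$\tfrac73\eta^2\mu^2\rho_0-\tfrac13\eta(2-\eta)\varepsilon^2\rho_0^2\ \asymp\ \rho_0^2.$$
So there is a positive mass $\asymp\varepsilon/\rho_0$ for which $\dot\omega=0$. Equation (17) then gives $\dot\mu=O(\varepsilon\sqrt{\rho_0})$. Finally, $\langle Z\rangle_2\asymp\varepsilon$, so Eq. (18) is solved by some $\bar v=O(1/\varepsilon)$. This choice does not affect Eq. (17).

These prescriptions define a smooth differential equation for $(r,\sigma,\mu)$. Fix $\varepsilon$ so small that $\mu/\sqrt{\rho_0}$ remains in $[b/2,2b]$ until $\theta=1$. Then $r$ reaches $r_0+\Delta$, while $\sigma=\sigma_0+O(\rho_0)$ throughout.

In the coordinates $(v,s,e/\sqrt\omega)$, both supports are bounded uniformly in $\rho_0$. Their volumes are $\asymp\rho_0$ and $\asymp\sqrt{\rho_0}$, and both masses are $O(1/\rho_0)$. Thus $p_\theta/\phi_G=O(\rho_0^{-2})$. Concatenating the three stages and applying Lemma 1 gives $T(\rho_0)=O(\rho_0^{-2})$.
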